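\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\MC}{\operatorname{MC}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Clifford Majority is Nearly Stablest:\\ A Borell Inequality for Matrix-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a mean zero function from Gaussian space to the $n\times n$ complex contractions has normalized noise stability at most $\rho-\rho(1-\rho^2)/(4\log_2 n+8)$, for every $n\geq1$ and $0\leq\rho\leq1$. If $n\geq2$ is a power of two, a function built from Clifford matrices has noise stability at least $\rho-\rho(1-\rho^2)/(4\log_2 n)$. For such $n$ the inequality is therefore sharp up to a factor of four in the size of the matrices, simultaneously for all $\rho$.

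We deduce a Majority is Stablest theorem for matrix-valued functions. We also show that, assuming the Unique Games Conjecture, the approximation threshold of noncommutative Max-Cut in dimension $n$ is $1-1/(16\log_2 n)+O((\log n)^{-2})$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{A Borell inequality for matrices}

Let $X,Y$ be jointly Gaussian standard vectors in $\R^m$ with $\E X_iY_j=\rho 1_{\{i=j\}}$, where $0\leq\rho\leq1$. Borell's inequality \cite{bor85} implies that $\E f(X)f(Y)\leq\frac2\pi\arcsin\rho$ for every mean zero $f\colon\R^m\to[-1,1]$. The invariance principle transfers this bound to low-influence functions on $\{-1,1\}^m$. The result is the Majority is Stablest Theorem \cite{moo10}, which in turn gives the sharp Unique Games hardness of Max-Cut \cite{kkmo07}.

Heilman \cite{hei16} began to extend this program to functions whose values are $n\times n$ matrices of operator norm at most $1$. He proved a one-sided version of the transfer step \cite[Corollary 4.1]{hei16}, and he pointed out that the other step, a matrix-valued Borell inequality, was missing \cite[Remark 4.2]{hei16}. In this paper we prove such an inequality.

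Write $\tr=\frac1n\Tr$ for the normalized trace on $M_n(\C)$ and $\|\cdot\|$ for the operator norm. For measurable, bounded $f\colon\R^m\to M_n(\C)$, put $\Stab_\rho(f)=\E\tr f(X)f(Y)^*$, and define
$$S_n(\rho)=\sup\big\{\Stab_\rho(f)\colon m\geq1,\ \ \E f(X)=0,\ \ \|f(x)\|\leq1\ \text{for all }x\in\R^m\big\}.$$
The Hermite expansion shows that $S_n(\rho)\leq\rho$. For fixed $0<\rho<1$, a function comes close to this bound only if it is nearly linear and nearly unitary. A matrix of independent Gaussian entries is linear, but its singular values are spread over an interval. A better candidate comes from anticommuting matrices, which were used for related purposes in \cite{tsi87,brs17}.

\begin{example}[\textbf{The Clifford map}]\label{ex:cliff}
Let $n=2^j$. Tensor products of Pauli matrices give $2j+1$ pairwise anticommuting Hermitian unitaries $\gamma_1,\ldots,\gamma_{2j+1}\in M_n(\C)$. Put $\gamma_{2j+2}=\sqrt{-1}\,I$. For $k\leq2j+2$ and $v\in\R^k$, let $\Gamma(v)=\sum_{a=1}^kv_a\gamma_a$. Then
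$$\Gamma(v)\Gamma(v)^*=|v|^2I,\qquad \operatorname{Re}\tr\Gamma(v)\Gamma(w)^*=\langle v,w\rangle .$$
So $x\mapsto\Gamma(x/|x|)$ is unitary-valued and has mean zero, and its noise stability is
$$F_k(\rho)=\E\Big\langle\frac{X}{|X|},\frac{Y}{|Y|}\Big\rangle,\qquad X,Y\in\R^k.$$
When $k=2j+2$ we call this function the Clifford map of size $n$. When $k\leq 2j+1$ its values are Hermitian.
\end{example}

The Clifford map uses only $2\log_2n+2$ of the $2n^2$ real dimensions of $M_n(\C)$. Our main theorem says that the remaining dimensions are of almost no use.

\begin{theorem}[\textbf{Matrix-Valued Borell Inequality}]\label{thm:main}
Let $0\leq\rho\leq1$. For every $n\geq1$,
\begin{equation}\label{eq:upper}
S_n(\rho)\leq\rho-\frac{\rho(1-\rho^2)}{4\log_2n+8}.
\end{equation}
If $n\geq2$ is a power of two and $k=2\log_2n+2$, then
\begin{equation}\label{eq:sandwich}
\rho-\frac{\rho(1-\rho^2)}{4\log_2n}\leq F_k(\rho)\leq S_n(\rho)\leq F_{k+4}(\rho).
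\end{equation}
For all $n\geq2$, with an absolute implied constant,
\begin{equation}\label{eq:asymp}
S_n(\rho)=\rho-\rho(1-\rho^2)\Big(\frac1{4\log_2n}+O\Big(\frac1{(\log n)^2}\Big)\Big).
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{eq:sandwich}, the Clifford map of size $4n$ is at least as stable as every mean zero contraction-valued function of size $n$, in any number of variables and at every $\rho\in[0,1]$. We do not prove that the Clifford map of size $n$ is itself a maximizer. Whether $S_n=F_k$ for large powers of two is left open.
\end{remark}

\begin{remark}
For functions with values in the Euclidean unit ball of $\R^k$, Hwang, Neeman, Parekh, Thompson and Wright \cite{hnptw} proposed $x/|x|$ as the extremal function. See \cite{hei26} for recent vector-valued Borell inequalities. An inequality of that kind can be applied to matrices by regarding $M_n(\C)$ as $\R^{2n^2}$. At best this gives $S_n(\rho)\leq F_{2n^2}(\rho)$, which improves the trivial bound $\rho$ by only $O(n^{-2})$. The correct order $1/\log n$ comes from the multiplication of matrices. We do not use any scalar or vector-valued Borell inequality.
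\end{remark}

We now outline the proof of \eqref{eq:upper}. The linear part of $f$ is a Gaussian matrix $G=\sum_ig_iA_i$, which we can take to be Hermitian after doubling its size. We must show that $G$ is far from unitary. If $G^2$ is close to $I$, then the $A_i$ should nearly anticommute. With $\|A\|_2^2=\tr A^*A$, we show that all Hermitian $A_1,\ldots,A_m\in M_n(\C)$ satisfy
\begin{equation}\label{eq:hr}
\sum_{i,j=1}^m\|A_iA_j+A_jA_i\|_2^2\geq\frac{4}{2\log_2n+1}\Big(\sum_{i=1}^m\|A_i\|_2^2\Big)^2.
\end{equation}
Equality holds for the Hermitian generators in Example \ref{ex:cliff}. Inequality \eqref{eq:hr} contains the classical Hurwitz--Radon bound $2\log_2n+1$ on the number of anticommuting Hermitian unitaries. For multiples of Pauli tensors it follows from that bound and the Motzkin--Straus theorem \cite{ms65}.

The closest earlier results that we know for general matrices are the dimension bounds for approximately anticommuting involutions in \cite{ov18}, \cite[Section 6]{rv19} and \cite[Theorem 4.15]{pr26}. Those bounds concern $q$ involutions whose anticommutators are small in terms of $q$. Here $m$ is unrestricted, and we need the exact constant. We obtain it by running a quantum Markov semigroup driven by the $A_i$. The better the $A_i$ anticommute, the more entropy this semigroup produces, and the total entropy is at most the logarithm of the dimension.

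Inequality \eqref{eq:hr} is a fourth moment estimate for $G$, and by itself it does not give \eqref{eq:upper}. A few large eigenvalues can contribute much more to the fourth moment than to the distance from the unitary group. We therefore prove a version of \eqref{eq:hr} for two tuples of matrices (Theorem \ref{thm:anti}), and we apply it to $G$ and the linear part of $2G(I+G^2)^{-1}$. For this particular function of $G$, Gaussian integration by parts bounds the anticommutators with the right constant (Lemma \ref{lem:stein}). The use of two tuples causes a loss, which can be absorbed when $G$ is a minimizer of the distance in question (Theorem \ref{thm:dist}).

\subsection{Applications}

For $f\colon\{-1,1\}^m\to M_n(\C)$, let $\widehat f(S)$ be the Fourier coefficients of $f$, and put $\Stab_\rho(f)=\sum_S\rho^{|S|}\|\widehat f(S)\|_2^2$. As in \cite{hei16}, the influences of $f$ are $\Inf_if=\sum_{S\ni i}\Tr\widehat f(S)\widehat f(S)^*$.

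\begin{theorem}[\textbf{Clifford Majority is Nearly Stablest}]\label{thm:mis}
Let $0\leq\rho\leq1$. Let $f\colon\{-1,1\}^m\to M_n(\C)$ have mean zero, with $\|f(\sigma)\|\leq1$ for all $\sigma$. Suppose that $\|\widehat f(\{i\})\|^2\leq\tau$ for all $i$, which holds in particular if $\max_i\Inf_if\leq\tau$. Then
$$\Stab_\rho(f)\leq\rho-\rho(1-\rho^2)\Big(\frac1{4\log_2n+8}-4\tau^{1/3}\Big).$$
Conversely, if $n\geq2$ is a power of two, there is a sequence of such functions whose maximum influences tend to $0$ and whose noise stabilities tend to $F_{2\log_2n+2}(\rho)$.
\end{theorem}

The Boolean quantity studied in \cite[Corollary 4.1]{hei16} is $\Stab_{\rho^2}(f)$. Theorem \ref{thm:mis} bounds it directly, with no random matrix inputs, and the error $4\tau^{1/3}$ does not depend on $n$.

Our second application concerns noncommutative Max-Cut; see \cite{cms24} for background on noncommutative constraint satisfaction. Given a finite graph with a probability distribution on its edges, define
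$$\MC_n=\max\ \E_{(u,v)}\frac{1-\tr U_uU_v}2,$$
where the maximum is over all assignments of Hermitian unitaries $U_u\in M_n(\C)$ to the vertices. The case $n=1$ is Max-Cut. If $n$ is unrestricted, Tsirelson's construction \cite{tsi87} shows that the problem coincides with the Goemans--Williamson semidefinite program \cite{gw95}, so it can be solved to any fixed accuracy in polynomial time. The next theorem gives the rate at which the hardness disappears.

\begin{theorem}[\textbf{Noncommutative Max-Cut in Fixed Dimension}]\label{thm:mc}
Fix $n\geq2$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] Assuming the Unique Games Conjecture, it is NP-hard to approximate $\MC_n$ within a factor $1-\frac1{16\log_2n+24}+\epsilon$.
\item[(ii)] If $n$ is a power of two, a randomized polynomial time algorithm achieves the factor $1-\frac1{16\log_2n-8}-\epsilon$ in expectation. For general $n$, one achieves $1-\frac1{16\log_2n}-O((\log n)^{-2})$.
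\end{itemize}
\end{theorem}

The algorithm is the projection rounding of \cite{bov10} followed by $\Gamma$, and the reduction is that of \cite{kkmo07}. The new ingredient is the soundness of this reduction against arbitrary $n\times n$ matrices.

\section{Definitions, background and notation}

\subsection{Matrices}

The trace $\tr$ is always normalized so that $\tr I=1$. We write $\langle A,B\rangle=\tr A^*B$, $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. For $m$-tuples of matrices, $\langle A,B\rangle=\sum_i\langle A_i,B_i\rangle$ and $|A|^2=\langle A,A\rangle$. Real functions act on Hermitian matrices by spectral calculus. The natural logarithm is denoted by $\log$, and
$$h(x)=-x\log_2x-(1-x)\log_2(1-x)$$
is the binary entropy.

\subsection{Graded algebras}

The following notion lets us treat general and Hermitian matrices together.

\begin{definition}
A \emph{graded algebra} is a $*$-subalgebra $\cA\subseteq M_N(\C)$ containing $I$, together with a Hermitian unitary $Z\in M_N(\C)$ such that $Z\cA Z=\cA$. We write
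$$\cA_1=\{A\in\cA\colon A^*=A,\ ZAZ=-A\}.$$
\end{definition}

If $A\in\cA_1$ and $\phi\colon\R\to\R$ is odd, then $\phi(A)\in\cA_1$.

\begin{example}\label{ex:graded}
For $A\in M_n(\C)$, put
$$\widetilde A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad Z=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
The map $A\mapsto\widetilde A$ is real linear, and it preserves $\|\cdot\|$ and $\|\cdot\|_2$.
\begin{itemize}
\item[(a)] Let $\cA=M_{2n}(\C)$. Then $\widetilde A\in\cA_1$ for all $A$, and $\log_2\dim_\C\cA=2\log_2n+2$.
\item[(b)] Let $\cA$ consist of the matrices $\left(\begin{smallmatrix}B&C\\C&B\end{smallmatrix}\right)$ with $B,C\in M_n(\C)$. Then $\widetilde A\in\cA_1$ for all Hermitian $A$, and $\log_2\dim_\C\cA=2\log_2n+1$.
\end{itemize}
\end{example}

\subsection{Random variables and Fourier expansions}

Below, $g_1,\ldots,g_m$ are independent standard real Gaussians and $b_1,\ldots,b_m$ are independent uniform signs. Let $f$ be a square integrable matrix-valued function on Gaussian space or on $\{-1,1\}^m$. Let $P_\ell f$ be the degree $\ell$ part of its Hermite or Fourier expansion, and put $W_\ell=\E\|P_\ell f\|_2^2$. In both settings,
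\begin{equation}\label{eq:levels}
\Stab_\rho(f)=\sum_{\ell\geq0}\rho^\ell W_\ell,\qquad \E\|f\|_2^2=\sum_{\ell\geq0}W_\ell.
\end{equation}
We use the first formula for negative $\rho$ as well. It shows that $\Stab_\rho(\widetilde f\,)=\Stab_\rho(f)$. If $f$ lies in the Gaussian Sobolev space, then
\begin{equation}\label{eq:energy}
\sum_{\ell}\ell W_\ell=\sum_i\E\|\partial_if\|_2^2.
\end{equation}

\subsection{Unique Games Conjecture}

A Unique Games instance consists of a bipartite graph and a permutation $\pi_{vw}$ of $\{1,\ldots,m\}$ for each edge $(v,w)$, where $v$ is a left vertex and $w$ is a right vertex. A labeling $\ell$ of the vertices satisfies this edge if $\ell(v)=\pi_{vw}(\ell(w))$. The Unique Games Conjecture \cite{kho02} states that for each $\beta>0$ there is an $m$ for which the following two cases are NP-hard to distinguish: some labeling satisfies at least a $1-\beta$ fraction of the edges, or every labeling satisfies at most a $\beta$ fraction. It is used only in Theorem \ref{thm:mc}(i).

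\section{Matrix-Valued Borell Inequality}

\subsection{An anticommutator inequality}

Let $\cA$ be a graded algebra and let $A_1,\ldots,A_m\in\cA_1$. Define $\Lambda\colon\cA\to\cA$ by
$$\Lambda B=\frac12\sum_{i=1}^m\{A_i,\{A_i,B\}\}.$$
The maps $B\mapsto\{A_i,B\}$ are self-adjoint. So $\Lambda$ is positive semidefinite, and
\begin{equation}\label{eq:form}
\langle B,\Lambda B\rangle=\frac12\sum_i\|\{A_i,B\}\|_2^2.
\end{equation}

\begin{lemma}[\textbf{Entropy Bound}]\label{lem:entropy}
Suppose $|A|=1$, and let $r(t)=\sum_i\langle A_i,e^{-t\Lambda}A_i\rangle$. Then
$$\sum_{j\geq1}\frac2{2j-1}\int_0^\infty r(t)^{2j}\,dt\leq\log\dim\cA.$$
\end{lemma}

Entropy production for quantum Markov semigroups goes back to \cite{spo78}. The step below that bounds it by a current, using the Cauchy--Schwarz and Jensen inequalities, is the idea behind thermodynamic uncertainty relations \cite{bs15,vvh22}.

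\begin{proof}
We may replace $\cA$ by the unital algebra generated by the $A_i$. This algebra is graded, and the replacement does not change $r$. Regard $\cA$ as a Hilbert space. For $B\in\cA$, let $L_B$ and $R_B$ denote left and right multiplication by $B$, and let $\alpha(B)=ZBZ$. Put
$$L_i=L_{A_i},\qquad K_i=R_{A_i}\alpha,\qquad V=\sum_iA_i^2.$$
The operator $\alpha$ is a self-adjoint unitary which anticommutes with every $L_{A_i}$ and $R_{A_i}$. Hence
\begin{equation}\label{eq:rel}
K_iL_j=-L_jK_i,\qquad \sum_iK_i^*K_i=\sum_iK_iK_i^*=R_V,\qquad \sum_iL_i^2=L_V.
\end{equation}
For an operator $M$ on $\cA$, let $\cL(M)=\frac12\sum_i[L_i,[L_i,M]]$. The generator $-\cL$ has Lindblad form \cite{lin76}, so $e^{-t\cL}$ preserves positivity and the trace. Also $\Tr(\cL(M)M')=\Tr(M\cL(M'))$. Let $\omega_0$ be the orthogonal projection onto the unit vector $I\in\cA$, and let $\omega_t=e^{-t\cL}\omega_0$.

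We first check that $\omega_t$ is invertible for $t>0$. If $\omega_tv=0$, then $s\mapsto\langle v,\omega_sv\rangle$ has a minimum at $s=t$. Its derivative there is $\sum_i\langle L_iv,\omega_tL_iv\rangle$, so $\omega_tL_iv=0$ for all $i$. Thus the projection $P$ onto $\ker\omega_t$ commutes with all $L_i$. It follows that $\Tr P\omega_0=\Tr P\omega_t=0$, that is, $P$ annihilates the vector $I$. The products of the $L_i$ applied to $I$ span $\cA$, so $P=0$.

Next we claim that
\begin{equation}\label{eq:three}
\Tr\omega_tR_V=1,\qquad\Tr\omega_tL_V=1,\qquad\sum_i\Tr\omega_tL_iK_i=r(t).
\end{equation}
For any $M$ we have $\Tr\omega_tM=\langle I,(e^{-t\cL}M)I\rangle$. The first identity holds since $\cL(R_V)=0$ and $\tr V=1$. For the second, note that $\cL(L_B)=L_{B'}$, where $B'=\frac12\sum_i[A_i,[A_i,B]]$ has trace zero. So $e^{-t\cL}L_V=L_{V_t}$ with $\tr V_t=1$. For the third, \eqref{eq:rel} gives $[L_j,L_BK_i]=L_{\{A_j,B\}}K_i$. Therefore $\cL(L_BK_i)=L_{\Lambda B}K_i$, and $\Tr\omega_tL_iK_i=\tr\big((e^{-t\Lambda}A_i)A_i\big)$.

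Fix $t>0$ and an orthonormal eigenbasis of $\omega_t$, with eigenvalues $p_a>0$. Using matrix entries in this basis, define
$$\mu_{ab}=\frac{p_a+p_b}2\sum_i|(L_i)_{ab}|^2,\qquad u_{ab}=\frac{p_a-p_b}{p_a+p_b}.$$
By \eqref{eq:three}, $\mu$ is a probability distribution on pairs $(a,b)$. Since $L_iK_i=\frac12[L_i,K_i]$,
$$r(t)=\sum_{i,a,b}\frac{p_a+p_b}2\,u_{ab}\,(L_i)_{ab}(K_i)_{ba}.$$
By \eqref{eq:rel} and \eqref{eq:three}, $\sum_{i,a,b}\frac{p_a+p_b}2|(K_i)_{ba}|^2=1$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
r(t)^2\leq\sum_{a,b}\mu_{ab}u_{ab}^2.
\end{equation}

Finally, let $\mathcal S(t)=-\Tr\omega_t\log\omega_t$. For $t>0$,
\begin{align*}
\mathcal S'(t)=\Tr\big(\cL(\omega_t)\log\omega_t\big)
&=\frac12\sum_{i,a,b}|(L_i)_{ab}|^2(p_a-p_b)\log\frac{p_a}{p_b}\\
&=\sum_{a,b}\mu_{ab}\,u_{ab}\log\frac{1+u_{ab}}{1-u_{ab}}
=\sum_{j\geq1}\frac2{2j-1}\sum_{a,b}\mu_{ab}u_{ab}^{2j}.
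\end{align*}
By Jensen's inequality and \eqref{eq:cs}, the inner sum is at least $r(t)^{2j}$. The function $\mathcal S$ is continuous, $\mathcal S(0)=0$, and $\mathcal S(t)\leq\log\dim\cA$. Integrating over $t$ proves the lemma.
\end{proof}

\begin{theorem}[\textbf{Anticommutator Inequality}]\label{thm:anti}
Let $\cA$ be a graded algebra with $\dim\cA\leq2^k$, where $k>0$ is real. Let $A,B\in(\cA_1)^m$ be nonzero tuples, and let $\theta=\langle A,B\rangle^2/(|A|^2|B|^2)$. Then
$$\sum_{i,j=1}^m\|\{A_i,B_j\}\|_2^2\geq\frac4k\,|A|^2|B|^2\Big(1-h\Big(\frac{1-\theta}2\Big)\Big).$$
\end{theorem}

\begin{proof}
By homogeneity, assume $|A|=|B|=1$. Let $\Lambda$ act on each coordinate of $\cA^m$, and put $\lambda=\langle B,\Lambda B\rangle$. By \eqref{eq:form}, the left side is $2\lambda$.

Fix $j\geq1$. On $(\cA^m)^{\otimes2j}$, let $\Lambda_j$ be the sum of the $2j$ copies of $\Lambda$ that act on a single tensor factor. Put $a=A^{\otimes2j}$ and $b=B^{\otimes2j}$. Then
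$$\langle a,e^{-t\Lambda_j}a\rangle=r(t)^{2j},\qquad\langle b,\Lambda_jb\rangle=2j\lambda,\qquad\langle a,b\rangle^2=\theta^{2j}.$$
By Lemma \ref{lem:entropy}, $r^{2j}$ is integrable. So $a$ is orthogonal to $\ker\Lambda_j$, and
$$\theta^{2j}\leq\langle b,\Lambda_jb\rangle\langle a,\Lambda_j^{-1}a\rangle=2j\lambda\int_0^\infty r(t)^{2j}\,dt.$$
Divide by $j(2j-1)$, sum over $j$, and use Lemma \ref{lem:entropy} again:
\begin{align*}
\lambda k\log2\geq\sum_{j\geq1}\frac{\theta^{2j}}{j(2j-1)}
&=(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\\
&=2\log2\cdot\Big(1-h\Big(\frac{1-\theta}2\Big)\Big).\qedhere
\end{align*}
\end{proof}

Taking $B=A$ in the algebra of Example \ref{ex:graded}(b) gives \eqref{eq:hr}.

\subsection{Gaussian matrices are far from unitary}

For $a\in\R$, define
$$\phi(a)=\frac{2a}{1+a^2},\qquad\psi(a)=\frac{1-a^2}{1+a^2},\qquad q(a)=\frac{(1-a^2)^2}{2(1+a^2)}.$$
These functions satisfy
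\begin{equation}\label{eq:psi}
1-a\phi(a)=\psi(a)=\frac{1-a^2}2+q(a).
\end{equation}

\begin{lemma}\label{lem:stein}
Let $A_1,\ldots,A_m\in M_N(\C)$ be Hermitian with $V=\sum_iA_i^2\leq I$, and let $G=\sum_ig_iA_i$. Then
$$\sum_i\E\|\{A_i,\phi(G)\}\|_2^2\leq8\,\E\tr q(G).$$
\end{lemma}

\begin{proof}
Let $G=\sum_aa\,\Pi_a$ be the spectral decomposition of $G$. Define a symmetric positive measure $\nu$ on $\R^2$ by
$$\int F\,d\nu=\E\sum_i\sum_{a,b}F(a,b)\|\Pi_aA_i\Pi_b\|_2^2.$$
The left side of the lemma equals $\int(\phi(a)+\phi(b))^2d\nu$. Also $\int\psi(a)\,d\nu=\E\tr V\psi(G)$.

Let $\xi(a)=2a-2\phi(a)$, and let $D(a,b)=(\xi(a)-\xi(b))/(a-b)$, with $D(a,a)=\xi'(a)$. The derivative of $\xi(G)$ with respect to $g_i$ is $\sum_{a,b}D(a,b)\Pi_aA_i\Pi_b$; see \cite[Section V.3]{bha97}. Since $D$ is bounded, Gaussian integration by parts gives
$$\E\tr G\xi(G)=\sum_i\E\,g_i\tr A_i\xi(G)=\int D\,d\nu.$$
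Put $\Delta=(1+a^2)(1+b^2)$. Direct calculation gives
$$D(a,b)=2-\frac{4(1-ab)}\Delta,\quad\psi(a)+\psi(b)=\frac{2-2a^2b^2}\Delta,\quad\phi(a)+\phi(b)=\frac{2(a+b)(1+ab)}\Delta.$$
Since $(1+ab)^2\leq\Delta$,
$$\frac12(\phi(a)+\phi(b))^2\leq\frac{2(a+b)^2}\Delta=D(a,b)+\psi(a)+\psi(b).$$
We integrate this against $\nu$ and use $a\xi(a)+2\psi(a)=4q(a)$:
\begin{align*}
\frac12\sum_i\E\|\{A_i,\phi(G)\}\|_2^2&\leq\E\tr\big(G\xi(G)+2V\psi(G)\big)\\
&=4\,\E\tr q(G)-2\tr\big((I-V)\,\E\psi(G)\big).
\end{align*}
By \eqref{eq:psi} and $\E G^2=V$, we have $\E\psi(G)\geq(I-V)/2\geq0$. So the last trace is nonnegative.
\end{proof}

Noise stability leads to the following measure of distance from the unitary group. Define
\begin{equation}\label{eq:c}
c(a)=\min_{|y|\leq1}\Big((y-a)^2+\frac{1-y^2}2\Big)=
\begin{cases}\frac12-a^2&\text{if }|a|\leq\frac12,\\(|a|-1)^2&\text{if }|a|\geq\frac12.\end{cases}
\end{equation}
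The minimum is attained at $y=\chi(a)$, where $\chi(a)=\max(-1,\min(2a,1))$. The function $c$ is continuously differentiable, with $c'(a)=2(a-\chi(a))$.

\begin{lemma}\label{lem:scalar}
On $\R$, we have $\frac12(1-\chi^2)\leq q$ and $(\phi-\chi)^2\leq\frac85(c-q)$.
\end{lemma}

\begin{proof}
By symmetry, let $a\geq0$, and put $t=a^2$. If $a\geq1/2$, then $\chi=1$, so the first inequality is trivial. The second follows from
$$c-q=\frac{(a-1)^4}{2(1+t)},\qquad(\phi-\chi)^2=\frac{(a-1)^4}{(1+t)^2},\qquad\frac2{1+t}\leq\frac85.$$
If $a\leq1/2$, the first inequality reads $(1-4t)(1+t)\leq(1-t)^2$, which holds for $t\geq0$. In this range
$$c-q=\frac{t(1-3t)}{2(1+t)},\qquad(\phi-\chi)^2=\frac{4t^3}{(1+t)^2}=\frac{8t^2}{(1+t)(1-3t)}\,(c-q).$$
The last fraction increases on $[0,1/4]$ and equals $8/5$ at $t=1/4$.
\end{proof}

\begin{theorem}[\textbf{Distance from the Unitary Group}]\label{thm:dist}
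Let $\cA$ be a graded algebra with $\dim\cA\leq2^k$, where $k\geq2$ is real. For all $m\geq1$ and $A_1,\ldots,A_m\in\cA_1$,
$$\E\tr c\Big(\sum_{i=1}^mg_iA_i\Big)\geq\frac1{2k+4}.$$
\end{theorem}

\begin{proof}
Since $c(0)=1/2$, we may assume $\cA_1\neq0$. Every centered Gaussian law on $\cA_1$ can be realized with $m=\dim_\R\cA_1$, so we fix this $m$. The left side is continuous in $A$, and it tends to infinity with $|A|$ because $c(a)\geq a^2/2-1$. Let $A$ be a minimizer, and put
$$G=\sum_ig_iA_i,\qquad V=\sum_iA_i^2,\qquad\delta=\E\tr c(G),\qquad s=\E\tr(c-q)(G).$$
Lemma \ref{lem:scalar} gives $s\geq0$. Since $q\geq0$ and $q(0)>0$, we have $\delta-s=\E\tr q(G)>0$. We may assume $\delta\leq1/8$, since otherwise there is nothing to prove.

\smallskip
\emph{Step 1: consequences of minimality.} Differentiating with respect to $A_i$ shows that $\E g_ic'(G)$ is orthogonal to $\cA_1$. It also belongs to $\cA_1$, because $c'$ is odd. So it vanishes, which means that
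\begin{equation}\label{eq:el}
A_i=\E g_i\chi(G),\qquad1\leq i\leq m.
\end{equation}
Thus $\E G\chi(G)=V$, and $0\leq\E(\chi(G)-G)^2=\E\chi(G)^2-V$. In particular $V\leq I$. Substituting $y=\chi(a)$ in \eqref{eq:c} gives $\delta=\frac12-|A|^2+\frac12\E\tr\chi(G)^2$. So, by Lemma \ref{lem:scalar},
\begin{equation}\label{eq:W}
1-|A|^2=\delta+\frac12\E\tr\big(I-\chi(G)^2\big)\leq\delta+\E\tr q(G)\leq2\delta.
\end{equation}

\smallskip
\emph{Step 2: the second tuple.} Let $B_j=\E g_j\phi(G)\in\cA_1$. Then $\{A_i,B_j\}=\E g_j\{A_i,\phi(G)\}$. By Bessel's inequality and Lemma \ref{lem:stein},
\begin{equation}\label{eq:AB}
\sum_{i,j}\|\{A_i,B_j\}\|_2^2\leq\sum_i\E\|\{A_i,\phi(G)\}\|_2^2\leq8(\delta-s).
\end{equation}
By \eqref{eq:psi} and \eqref{eq:W},
\begin{equation}\label{eq:inner}
|A||B|\geq\langle A,B\rangle=\E\tr G\phi(G)=1-\frac{1-|A|^2}2-(\delta-s)\geq1-2\delta.
\end{equation}
By \eqref{eq:el}, Bessel's inequality and Lemma \ref{lem:scalar},
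$$|A-B|^2\leq\E\tr(\phi(G)-\chi(G))^2\leq\tfrac85s.$$
Let $\theta$ be as in Theorem \ref{thm:anti}, and let $x=(1-\theta)/2$. The squared distance from $A$ to the line spanned by $B$ is $|A|^2(1-\theta)$, and $|A|^2\geq3/4$ by \eqref{eq:W}. Hence
\begin{equation}\label{eq:x}
x\leq\frac{|A-B|^2}{2|A|^2}\leq\frac{16}{15}s.
\end{equation}

\smallskip
\emph{Step 3: absorbing the loss.} The inequality $\log y\leq y-1$ shows that, for every $z>0$,
$$h(x)\leq x\log_2\frac ex\leq x\log_2\frac1z+\frac z{\log2}.$$
Take $z=2\delta^2$. The function $\delta\log_2(1/(2\delta^2))$ increases on $(0,1/8]$ and equals $5/8$ at $\delta=1/8$. So \eqref{eq:x} gives $h(x)\leq\frac{2s}{3\delta}+3\delta^2$. Since $1-3\delta^2\geq2/3$,
$$1-h(x)\geq(1-3\delta^2)\Big(1-\frac s\delta\Big).$$
Theorem \ref{thm:anti}, together with \eqref{eq:AB} and \eqref{eq:inner}, now gives
$$8(\delta-s)\geq\frac4k(1-2\delta)^2(1-3\delta^2)\,\frac{\delta-s}\delta.$$
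We cancel the positive factor $\delta-s$ and obtain
$$2k\delta\geq(1-2\delta)^2(1-3\delta^2)\geq(1-2\delta)^2-3\delta^2\geq1-4\delta.\qedhere$$
\end{proof}

\subsection{Proof of the Borell inequality}

The next lemma reduces noise stability to the linear part of a function. The term $(1-y^2)/2$ in \eqref{eq:c} accounts for the part of even degree.

\begin{lemma}\label{lem:reduce}
Let $f$ be a mean zero function, on Gaussian space or on $\{-1,1\}^m$, whose values are Hermitian contractions. Then for $0\leq\rho\leq1$,
$$\rho-\Stab_\rho(f)\geq\rho(1-\rho^2)\,\E\tr c(P_1f).$$
\end{lemma}

\begin{proof}
By \eqref{eq:levels},
$$\rho-\Stab_\rho(f)=\rho\big(1-\E\|f\|_2^2\big)+\sum_{\ell\geq2}(\rho-\rho^\ell)W_\ell.$$
For odd $\ell\geq3$ we have $\rho-\rho^\ell\geq\rho(1-\rho^2)$. For even $\ell\geq2$ we have $\rho\geq\rho-\rho^\ell\geq\rho(1-\rho)\geq\frac12\rho(1-\rho^2)$. The sum of the odd degree parts of $f$ is $f_-(x)=\frac12(f(x)-f(-x))$, which is again a Hermitian contraction at each point. Therefore
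$$\rho-\Stab_\rho(f)\geq\rho(1-\rho^2)\,\E\tr\Big((f_--P_1f)^2+\frac{I-f_-^2}2\Big).$$
Fix a point of the domain. Work in an eigenbasis of $P_1f$, with eigenvalues $a_1,\ldots,a_N$, and let $y_1,\ldots,y_N\in[-1,1]$ be the diagonal entries of $f_-$. Since $\tr f_-^2\geq\frac1N\sum_ry_r^2$, the trace above is at least
$$\frac1N\sum_{r=1}^N\Big(\frac{y_r^2}2-2a_ry_r+a_r^2+\frac12\Big)\geq\frac1N\sum_{r=1}^Nc(a_r).\qedhere$$
\end{proof}

\begin{lemma}\label{lem:sphere}
For integers $k\geq3$ and $0\leq\rho\leq1$,
$$\rho-\frac{\rho(1-\rho^2)}{2k-4}\leq F_k(\rho)\leq\rho.$$
\end{lemma}

\begin{proof}
The map $x/|x|$ is odd and has norm one. So its Hermite weights $W_\ell$ vanish for even $\ell$ and sum to $1$. This gives the upper bound. The squared norm of its gradient is $(k-1)/|x|^2$, which has Gaussian mean $(k-1)/(k-2)$. By \eqref{eq:energy}, $\sum_\ell(\ell-1)W_\ell=1/(k-2)$. The lower bound follows since $\rho-\rho^\ell\leq\frac{\ell-1}2\rho(1-\rho^2)$ for odd $\ell$.
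\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be as in the definition of $S_n(\rho)$, and let $\cA$ be as in Example \ref{ex:graded}(a). Then $P_1\widetilde f(x)=\sum_ix_iA_i$ with $A_i\in\cA_1$. Lemma \ref{lem:reduce} and Theorem \ref{thm:dist}, with $k=2\log_2n+2$, give \eqref{eq:upper}.

Let $n\geq2$ be a power of two. The first inequality of \eqref{eq:sandwich} is Lemma \ref{lem:sphere}, and the second is Example \ref{ex:cliff}. The third follows from \eqref{eq:upper} and Lemma \ref{lem:sphere} for $k+4$, since $2(k+4)-4=4\log_2n+8$.

The upper bound in \eqref{eq:asymp} follows from \eqref{eq:upper}. For the lower bound, write $n=\sum_{j\in J}2^j$ in binary. Let $f$ be block diagonal, with the Clifford map of size $2^j$ as a block for each positive $j\in J$. If $0\in J$, use the scalar block $\exp(2\pi\sqrt{-1}\,\Phi(x_1))$, where $\Phi$ is the Gaussian distribution function. This block has mean zero and modulus one, and its derivative has squared modulus at most $2\pi$. By \eqref{eq:energy} and $\rho-\rho^\ell\leq\ell\rho(1-\rho^2)$, its noise stability is at least $\rho-2\pi\rho(1-\rho^2)$. Hence
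$$\rho-\Stab_\rho(f)\leq\rho(1-\rho^2)\sum_{j\in J}\frac{2^j}nd_j,\qquad d_0=2\pi,\quad d_j=\frac1{4j}\ \ (j\geq1).$$
Put $L=\log_2n$. For any sequence with $d_0=O(1)$ and $d_j=\kappa/j+O(j^{-2})$, where $\kappa$ is a constant,
\begin{equation}\label{eq:binary}
\sum_{j\in J}\frac{2^j}nd_j=\frac\kappa L+O(L^{-2}).
\end{equation}
Indeed, the weights $2^j/n$ sum to $1$, and those with $j<L/2$ sum to $O(n^{-1/2})$. For $L/2\leq j\leq L$ we have $d_j-\kappa/L=O((L-j+1)/L^2)$, and $\sum_{j\leq L}2^{j-L}(L-j+1)=O(1)$. This proves \eqref{eq:binary}, and with it \eqref{eq:asymp}.
\end{proof}

\section{Noise Stability on the Discrete Cube}

By Lemma \ref{lem:reduce}, we need an invariance principle only for linear functions. It follows from the Lindeberg method, as in \cite{cha06,moo10}.

\begin{lemma}\label{lem:lind}
Let $A_1,\ldots,A_m$ be Hermitian matrices with $\sum_i\|A_i\|_2^2\leq1$ and $\max_i\|A_i\|^2\leq\tau$. Then
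$$\Big|\E\tr c\Big(\sum_ib_iA_i\Big)-\E\tr c\Big(\sum_ig_iA_i\Big)\Big|\leq4\tau^{1/3}.$$
\end{lemma}

\begin{proof}
Assume $\tau>0$. For $\lambda>0$, let $c_\lambda(a)=\E c(a+\lambda g_1)$. Since $c'$ is $2$-Lipschitz, $|c-c_\lambda|\leq\lambda^2$. The distribution $c'''$ is a signed measure of total variation $8$. Therefore $c_\lambda'''(a)=\int e^{\sqrt{-1}ua}w(u)\,du$ for a function $w$ with
$$\int|w(u)|\,du\leq\frac8{2\pi}\int e^{-\lambda^2u^2/2}\,du\leq\frac4\lambda.$$
Up to a quadratic polynomial, $c_\lambda(a)$ equals
$$\int\frac{e^{\sqrt{-1}ua}-1-\sqrt{-1}ua+u^2a^2/2}{(\sqrt{-1}u)^3}\,w(u)\,du.$$
For Hermitian $B$, Duhamel's formula and H\"older's inequality show that the third derivative of $t\mapsto\tr e^{\sqrt{-1}u(B+tA_i)}$ has modulus at most $|u|^3\|A_i\|\|A_i\|_2^2$. Consequently,
$$\Big|\frac{d^3}{dt^3}\tr c_\lambda(B+tA_i)\Big|\leq\frac{4\sqrt\tau}\lambda\|A_i\|_2^2.$$
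Replace $b_i$ by $g_i$, one index at a time. Their first two moments agree, and $\E|b_i|^3+\E|g_i|^3\leq3$. By Taylor's theorem, the $i$th replacement changes the expectation of $\tr c_\lambda$ by at most $2\sqrt\tau\lambda^{-1}\|A_i\|_2^2$. The total error for $c$ is at most $2\lambda^2+2\sqrt\tau/\lambda$. Take $\lambda=\tau^{1/6}$.
\end{proof}

\begin{theorem}[\textbf{Graded Version of Theorem \ref{thm:mis}}]\label{thm:cube}
Let $\cA$ be a graded algebra with $\dim\cA\leq2^k$, where $k\geq2$. Let $f\colon\{-1,1\}^m\to\cA_1$ have mean zero, with $\|f(\sigma)\|\leq1$ for all $\sigma$ and $\|\widehat f(\{i\})\|^2\leq\tau$ for all $i$. Then for $0\leq\rho\leq1$,
$$\Stab_\rho(f)\leq\rho-\rho(1-\rho^2)\Big(\frac1{2k+4}-4\tau^{1/3}\Big).$$
\end{theorem}

\begin{proof}
The matrices $A_i=\widehat f(\{i\})$ lie in $\cA_1$, and $\sum_i\|A_i\|_2^2\leq1$ by \eqref{eq:levels}. Apply Lemma \ref{lem:reduce}, then Lemma \ref{lem:lind}, then Theorem \ref{thm:dist}.
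\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mis}]
We have $\|\widehat f(\{i\})\|^2\leq\Tr\widehat f(\{i\})\widehat f(\{i\})^*\leq\Inf_if$. The upper bound is Theorem \ref{thm:cube} applied to $\widetilde f$, with the algebra of Example \ref{ex:graded}(a).

For the converse, let $k=2\log_2n+2$ and let $d$ be odd. Split $m=kd$ variables into $k$ blocks of size $d$. Let $v(\sigma)\in\R^k\setminus\{0\}$ be the vector of block sums divided by $\sqrt d$. The \emph{Clifford majority} function
$$f_d(\sigma)=\Gamma\big(v(\sigma)/|v(\sigma)|\big)$$
is odd and unitary-valued. The map $v\mapsto v/|v|$ is bounded, and it is continuous away from $0$. So the central limit theorem gives $\Stab_\rho(f_d)\to F_k(\rho)$ as $d\to\infty$. Changing one variable moves $v$ by $2/\sqrt d$, so it moves $v/|v|$ by at most $\min(2,4/(\sqrt d\,|v|))$. This quantity is bounded and tends to $0$ in probability. Hence $\max_i\Inf_if_d\to0$.
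\end{proof}

\section{Noncommutative Max-Cut in Fixed Dimension}

\begin{proof}[Proof of Theorem \ref{thm:mc}(i)]
Let $k=2\log_2n+1$, and put
$$s_n=\frac34\Big(1-\frac1{8k+16}\Big)=\frac34\Big(1-\frac1{16\log_2n+24}\Big).$$
Fix $0<\eta<1/4$ and $0<\beta<\eta^4/n$. Take a Unique Games instance with parameter $\beta$ and alphabet size $m$.

Following \cite{kkmo07}, we build a graph whose vertices are the pairs $(w,\sigma)$, where $w$ is a right vertex and $\sigma\in\{-1,1\}^m$. To sample an edge, choose a left vertex $v$ with probability proportional to its degree, and choose independent uniform neighbors $w,w'$ of $v$. Choose uniform $\sigma,\sigma'\in\{-1,1\}^m$ such that the pairs $(\sigma_i,\sigma_i')$ are independent and $\E\sigma_i\sigma_i'=-1/2$. Output the edge joining $(w,\sigma\circ\pi_{vw})$ and $(w',\sigma'\circ\pi_{vw'})$, where $(\sigma\circ\pi)_j=\sigma_{\pi(j)}$. Loops contribute zero to every assignment, so they do not affect approximation factors.

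Suppose that a labeling $\ell$ satisfies a $1-\beta$ fraction of the Unique Games edges. Assign $\sigma_{\ell(w)}I$ to the vertex $(w,\sigma)$. With probability at least $1-2\beta$, both $(v,w)$ and $(v,w')$ are satisfied. In that case the endpoints receive $\sigma_{\ell(v)}I$ and $\sigma'_{\ell(v)}I$. So $\MC_n\geq\frac34(1-2\beta)$.

Conversely, suppose that an assignment of Hermitian unitaries $U_w(\sigma)\in M_n(\C)$ has value at least $s_n+2\eta$. For each left vertex $v$, let $f_v(\sigma)=\E_wU_w(\sigma\circ\pi_{vw})$, where $w$ is a uniform neighbor of $v$. The value of the assignment is $\E_vz_v$, where
$$z_v=\tfrac12\big(1-\Stab_{-1/2}(f_v)\big)\leq1.$$
So $z_v\geq s_n+\eta$ with probability at least $\eta$. Call such a vertex $v$ good.

The odd part $(f_v)_-$ has mean zero, its values are Hermitian contractions, and it has the same linear part as $f_v$. By \eqref{eq:levels}, $-\Stab_{-1/2}(f_v)\leq\Stab_{1/2}((f_v)_-)$. Suppose that $\|\widehat{f_v}(\{i\})\|^2\leq\eta^3$ for all $i$. Then Theorem \ref{thm:cube}, with the algebra of Example \ref{ex:graded}(b), gives
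$$z_v\leq\frac34-\frac3{16}\Big(\frac1{2k+4}-4\eta\Big)=s_n+\frac34\eta.$$
So each good $v$ has an index $i_v$ with $\|\widehat{f_v}(\{i_v\})\|^2>\eta^3$. By convexity,
$$\E_w\big\|\widehat{U_w}(\{\pi_{vw}^{-1}(i_v)\})\big\|_2^2\geq\|\widehat{f_v}(\{i_v\})\|_2^2\geq\frac{\eta^3}n.$$
Label each good $v$ by $i_v$. Label each right vertex $w$ at random, giving it the label $j$ with probability at least $\|\widehat{U_w}(\{j\})\|_2^2$. This is possible because these numbers sum to at most $1$. The expected fraction of satisfied edges is at least $\eta^4/n>\beta$.

Under the Unique Games Conjecture, it is therefore NP-hard to distinguish $\MC_n\geq\frac34(1-2\beta)$ from $\MC_n<s_n+2\eta$. The claim follows by taking $\eta$ small enough in terms of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mc}(ii)]
Hermitian unitaries are unit vectors for the real inner product $\tr AB$. So $\MC_n$ is at most the maximum of $\E_{(u,v)}\frac12(1-\langle y_u,y_v\rangle)$ over real unit vectors $y_u$. This semidefinite program has value at least $1/2$ once loops are removed, and it can be solved in polynomial time to any fixed relative accuracy.

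First let $n=2^j$ and $k=2j+1$. Let $M$ be a matrix of independent standard Gaussians with $k$ rows, and put $U_u=\Gamma(My_u/|My_u|)$. These matrices are Hermitian unitaries. Let $0\leq\rho\leq1$. If $\langle y_u,y_v\rangle=\rho$, then by Lemma \ref{lem:sphere} the edge $(u,v)$ has expected value $\frac12(1-F_k(\rho))\geq\frac12(1-\rho)$. If $\langle y_u,y_v\rangle=-\rho$, its expected value is
$$\frac{1+F_k(\rho)}2\geq\frac{1+\rho}2\Big(1-\frac{\rho(1-\rho)}{2k-4}\Big)\geq\frac{1+\rho}2\Big(1-\frac1{16j-8}\Big).$$
This proves the claim for powers of two.

For general $n=\sum_{j\in J}2^j$, take the direct sum of these assignments, with arbitrary signs in the block of size one. The relative loss is at most $\sum_{j\in J}2^jd_j/n$, where $d_0=1$ and $d_j=1/(16j-8)$ for $j\geq1$. Now apply \eqref{eq:binary}.
\end{proof}

\end{document}
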